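# ONE BIT PER LINE SUFFICES FOR MINIMAX-RATE EDGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of Hölder smoothness $\gamma>1$ is observed in Gaussian noise on $\sqrt n$ randomly shifted vertical lines of $\sqrt n$ points each. Korostelev and Tsybakov attained the minimax rate $n^{-\gamma/(\gamma+1)}$ by keeping two real numbers from every line. We show that one bit is enough, provided the design and a random dither are known at the reconstruction step. The bit is a binary digit of the dithered change-point estimator, and its definition involves neither the smoothness class nor the noise level. For known parameters we also find the minimax risk when only $B\le\sqrt n$ lines may report and the image is processed in $r$ passes. The upper and lower bounds agree up to constants independent of $n$, $B$ and $r$.

AMS Subject Classification: 62G05, 62C20

Key words and phrases: edge estimation, linewise algorithm, minimax rate, one-bit quantization, communication constraints, change-point problem.

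## 1. Introduction

The minimax rates for recovering a smooth edge from a noisy picture are well understood (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)). Methods with optimal or nearly optimal rates include wedgelets (Donoho (1999)), Bayes and Gibbs posteriors (Li and Ghosal (2017), Syring and Martin (2020)) and neural networks (Kim and Ohn (2026)). All of them have access to the whole data array.

A linewise algorithm first reduces each vertical line to a short summary and then works with the summaries alone. The result closest to ours is Theorem 4.2 of Korostelev and Tsybakov (1992), cited below as KT. For $\sqrt n$ randomly shifted lines, Gaussian noise and smoothness $\gamma>1$, it gives the minimax rate $n^{-\gamma/(\gamma+1)}$ from two real numbers per line: a change-point estimator and an additional observation. KT also assert that the naïve change-point estimators alone cannot give this rate.

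Estimation from short summaries has since been studied for regular nonparametric models (Zhu and Lafferty (2018), Zaman and Szabó (2022)) and for means (Cai and Wei (2024), Miao (2026), Lau and Scarlett (2026)). These results do not cover the edge problem. Its fast rate comes from the few lines on which a design point almost touches the edge, and a line cannot tell from its own data whether it is one of them.

We prove that, in the model of KT, one bit per line gives the minimax rate. The same bits give this rate when $\gamma$ is only known to lie in a compact subset of $(1,\infty)$. They are computed from the naïve estimators and an independent dither, so the assertion just mentioned is incorrect. We then determine the order of the minimax risk for every budget of at most $\sqrt n$ bits and every number of passes. In one pass, order $\sqrt n$ bits are necessary for the minimax rate. Further passes lower this to order $n^{1/(\gamma+1)}$, and $\log\log n/\log(1+1/\gamma)+O(1)$ passes are necessary and sufficient to get there. The lower bound allows messages of any length, and it allows a line to look at its data before deciding whether to speak. We do not determine exact constants.

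Several ingredients are borrowed. Dithered periodic one-bit quantizers come from Boufounos (2012), and their decoding by correlation with a harmonic from Schellekens and Jacques (2022). Cai and Wei (2024) assign different digits to different observers. Concentrating the effort near a pilot edge is the basis of sequential design (Korostelev (1999), Hall and Molchanov (2003), Castro and Nowak (2008)). Geometric schedules with $\log\log n$ stages are familiar from batched bandits (Perchet et al. (2016)). Our rules for combining estimators follow Lepski (1991).

## 2. Edge Estimation by Linewise Procedures

Let $N\ge2$, $n=N^2$ and $x_i=i/N$. Fix $\gamma>1$, $L>0$ and $0<h<1/2$. Let $k$ be the largest integer below $\gamma$, and put
$$a=\gamma/(\gamma+1).$$
The class $\Sigma=\Sigma(\gamma,L,h)$ consists of the functions $g:[0,1]\to(h,1-h)$ with $|g^{(k)}(x)-g^{(k)}(x')|\le L|x-x'|^{\gamma-k}$. The image $G$ is the part of the unit square on or below the graph of $g$.

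Line $i$ carries the design points $(x_i,(j-U_i)/N)$, $j=1,\dots,N$, where the $U_i$ are independent and uniform on $[0,1]$. The indicator of $G$ is observed at these points with independent $N(0,\sigma^2)$ errors, independent of the design:
$$Y_{ij}=I(j\le J_i)+\xi_{ij},\qquad J_i=J_i(g)=\lfloor Ng(x_i)+U_i\rfloor. \tag{2.1}$$
This is the model of KT. The risk of an estimator $\hat G$ is
$$R(\hat G)=\sup_{g\in\Sigma}E_g\,d(G,\hat G),\qquad d(G,\hat G)=\operatorname{mes}(G\triangle\hat G).$$

By *side information* we mean the design together with auxiliary random variables independent of the data. A *linewise procedure with $r$ passes* works as follows. In each pass, each line either keeps silent or sends a message. Its action is a measurable function of its own observations, the side information, and the actions of all lines in earlier passes. The estimator is a measurable function of the side information and all the actions. We consider two classes of such procedures.

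- In $\mathcal P(B,r)$ messages are arbitrary. For every $g\in\Sigma$, the expected number of lines that ever speak is at most $B$.
- In $\mathcal P_1(B,r)$ a line speaks only when it is *called*. The calls depend on the side information and the earlier passes only. No line is called twice, each message is one bit, and there are never more than $B$ calls.

Clearly $\mathcal P_1(B,r)\subset\mathcal P(B,r)$. We shall show that, for $1\le B\le N$, the best risk in either class is of order
$$\psi=\psi(n,B,r)=\max\left\{n^{-a},\ B^{-\gamma},\ B^{-\gamma(1-a^r)}N^{-a^r}\right\}. \tag{2.2}$$
Note that $\psi(n,N,1)=n^{-a}$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\gamma,L,h,\sigma$. In the upper bounds they can be chosen uniformly for $\gamma$ in a compact subset of $(1,\infty)$.

## 3. One Digit of the Naïve Estimator

Let $\hat J_i$ maximize $\sum_{j\le J}(Y_{ij}-1/2)$ over $1\le J\le N-1$. The naïve estimator of $g(x_i)$ in KT is $\theta_i^*=(\hat J_i-U_i+1/2)/N$.

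To distribute tasks among the lines we use Kraft's inequality, applied to binary expansions read from the last digit.

**(K)** If $M,M_1,M_2,\dots$ are powers of two and $\sum_j1/M_j\le1/M$, then every residue class modulo $M$ contains disjoint residue classes with moduli $M_1,M_2,\dots$.

Fix disjoint residue classes $\mathcal C_l$, $l\ge1$, the modulus of $\mathcal C_l$ being the least power of two not below $(l+1)^2$. Give line $i$ the *period* $D_i=2^l$ if $i\in\mathcal C_l$, and $D_i=2$ if it lies in none of these classes. Include in the side information independent variables $V_i$, uniform on $[0,1]$. The bit of line $i$ is
$$Z_i=(-1)^{\lfloor 2(\hat J_i/D_i+V_i)\rfloor}. \tag{3.1}$$
It records one binary digit of $\hat J_i+D_iV_i$. Its definition does not involve $\gamma,L,h$ or $\sigma$.

**3.1. Lemma.** *There are $D_*=D_*(\sigma)$ and a sequence $\eta_N\to0$, depending only on $h$ and $\sigma$, with the following property. If $D_i=D\ge D_*$, then for all $g\in\Sigma$ and all real $z$,*
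$$\left|E_g\Big[Z_i\cos2\pi\Big(\frac zD+V_i\Big)\,\Big|\,U_i\Big]-\chi_D\sin\frac{2\pi(J_i-z)}D\right|\le\eta_N ,$$
*where $\chi_D\ge1/\pi$ depends only on $D$ and $\sigma$.*

**Proof.** Almost surely $Z_i=\operatorname{sign}\sin2\pi(\hat J_i/D+V_i)$. Integration over $V_i$ therefore turns the expression in square brackets into $(2/\pi)\sin(2\pi(\hat J_i-z)/D)$.

Extend (2.1) to all $j\in\mathbb Z$ with new independent errors. Given $U_i$, the criterion defining $\hat J_i$, centred at $J_i$, is a two-sided random walk with independent $N(-1/2,\sigma^2)$ increments in both outward directions. Its maximizer $\zeta$ over $\mathbb Z$ has a symmetric law depending only on $\sigma$. If $\zeta=j$, the walk is nonnegative at $j$, so $P(\zeta=j)\le\exp(-|j|/(8\sigma^2))$.

We have $\hat J_i=J_i+\zeta$ whenever $|\zeta|\le hN-2$. By the symmetry of $\zeta$, the inequality holds with $\eta_N=2P(|\zeta|>hN-2)$ and
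$$\chi_D=\frac2\pi E\cos\frac{2\pi\zeta}D\ge\frac2\pi\Big(1-\frac{2\pi^2E\zeta^2}{D^2}\Big).$$
Take $D_*=2\pi(E\zeta^2)^{1/2}$. ∎

The bits allow us to compare $g$ with a trial curve $q$, even at distances far below one pixel. Let $j_i$ be the integer nearest to $Nq(x_i)+U_i$. Say that line $i$ is *$\varepsilon$-close to $q$* if
$$|Nq(x_i)+U_i-j_i|\le N\varepsilon .$$
For fixed $q$ this has probability $\min(1,2N\varepsilon)$. Given an interval $W$ and a set $\mathcal L$ of lines with common period $D$, define
$$T(q,\varepsilon,W,\mathcal L)=\sum Z_i\cos2\pi\Big(\frac{j_i-1/2}{D}+V_i\Big), \tag{3.2}$$
the sum being over those $i\in\mathcal L$ with $x_i\in W$ that are $\varepsilon$-close to $q$.

**3.2. Lemma.** *Let $H\ge1$, $D_0=\max(16H,D_*)$ and $\mu=1/(4D_0)$. Let $q,\varepsilon,W,\mathcal L$ be non-random, and let $\nu$ be the expected number of terms in (3.2). Suppose that*
$$D_0\le D/\max(1,N\varepsilon)\le2D_0,\qquad \eta_N\le(1/\pi-1/4)/D_0 .$$
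*If $2\varepsilon\le g-q\le3H\varepsilon$ on $W$, then $P_g(T\le0)\le\exp(-\mu^2\nu/4)$. If $2\varepsilon\le q-g\le3H\varepsilon$ on $W$, the same bound holds for $P_g(T\ge0)$.*

**Proof.** Put $y=\max(1,N\varepsilon)$ and consider a line entering the sum. In the first case $Ng(x_i)+U_i\ge j_i+N\varepsilon$, so
$$J_i-j_i+1/2\ge\lfloor N\varepsilon\rfloor+1/2\ge y/2 .$$
In the second case $Ng(x_i)+U_i\le j_i-N\varepsilon$, so
$$J_i-j_i+1/2\le-\lceil N\varepsilon\rceil+1/2\le-y/2 .$$
In both cases $|J_i-j_i+1/2|\le3HN\varepsilon+1\le D/4$.

Apply Lemma 3.1 with $z=j_i-1/2$. The sine has the sign of $g-q$, and its modulus is at least $2y/D\ge1/D_0$. Hence the conditional mean of the term has the same sign and modulus at least $\mu$.

In the first case, let $T_i$ be the contribution of line $i$, and let $\pi_i$ be the probability that this line enters the sum. Since $|T_i|\le1$,
$$E_ge^{-\mu T_i/2}\le1+\pi_i(-\mu^2/2+\mu^2/4)\le e^{-\pi_i\mu^2/4}.$$
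The lines are independent, so Markov's inequality gives the bound. In the second case replace $T_i$ by $-T_i$. ∎

## 4. One-Bit Linewise Procedure

The procedure refines a piecewise polynomial approximation from coarse scales to fine ones, by means of the tests (3.2). We call such a sequence of refinements a *chain*. Making a single chain reliable enough at the end of every pass would cost a logarithmic factor. We therefore run several chains in parallel, the less accurate ones being the more reliable, and combine them at the end.

Let $\Lambda$ be the Lebesgue constant on $[0,1]$ for interpolation at the points $l/(k+1)$, $l=0,\dots,k$. Set
$$A=5\Lambda+1,\qquad H=\lceil2^\gamma A\rceil,\qquad\kappa=\frac1{2k^2(H+1)},$$
and take $D_0,\mu$ from Lemma 3.2. The *blocks of level $s$* are the dyadic intervals $(u,u+2^{-s}]\subset(0,1]$. Put
$$\varepsilon_s=(L+1)2^{-\gamma s},\qquad s_*=\gamma^{-1}\log_2N,\qquad\lambda_s=2^{\gamma(s-s_*)_+}.$$
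Thus $s_*$ is the level at which the accuracy is about one pixel. The finest level is
$$S=\lfloor\gamma^{-1}\log_2(1/\psi)\rfloor-S_0,$$
where $S_0$ is a large integer constant chosen in Lemma 5.1. If $S\le0$, put $g^*\equiv1/2$. Otherwise, for each $m=1,\dots,S$, run a chain through the levels $s=1,\dots,m$ as follows.

*Schedule.* Put $b_m=(m-s_*)_+/(a^{-r}-1)$ and, suppressing the dependence on $m$,
$$s_t=m-\lceil b_m(a^{t-r}-1)\rceil-(r-t),\qquad t=0,\dots,r. \tag{4.1}$$
These integers increase strictly, $s_0\le s_*$ and $s_r=m$. Level $s$ is treated in the first pass $t\ge1$ for which $s\le s_t$. With this $t$, let
$$u_{m,s}=(S-m+1)^2+(r-t)+(s_t-s)^2,\qquad\nu_{m,s}=4\mu^{-2}u_{m,s}. \tag{4.2}$$

*Allocation of lines.* Let $2^{l(s)}$ be the least power of two not below $D_0\max(1,N\varepsilon_s)$. Let $M_{m,s}$ be the largest power of two not above $\kappa N2^{-s}/(2\nu_{m,s}\lambda_s)$. Reserve for the pair $(m,s)$ the set $\mathcal L_{m,s}$ of lines in a residue class modulo $M_{m,s}$ contained in $\mathcal C_{l(s)}$. By Lemma 5.1 these sets can be chosen pairwise disjoint.

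*Calls.* The chain produces piecewise polynomials $p_{m,s}$, starting from $p_{m,0}\equiv1/2$. Suppose level $s$ is treated in pass $t$. If $s_{t-1}\le s_*$, call all lines of $\mathcal L_{m,s}$. Otherwise call those that are $4H\varepsilon_{s_{t-1}}$-close to $p_{m,s_{t-1}}$, which is available from the previous pass. A called line sends $Z_i$.

*Refinement.* After a pass, its levels are processed in increasing order. On a block $(u,u+2^{-s}]$ introduce the nodes $z_l=u+l2^{-s}/(k+1)$ and the windows $W_l=(z_l,z_l+\kappa2^{-s}]$, $l=0,\dots,k$. Let $\hat v_l$ be the largest integer $v\in[-2H,2H]$ such that
$$T(p_{m,s-1}+v\varepsilon_s,\ \varepsilon_s,\ W_l,\ \mathcal L_{m,s})>0, \tag{4.3}$$
where lines that were not called are left out of the sum. If there is no such $v$, put $\hat v_l=0$. On this block, $p_{m,s}$ is $p_{m,s-1}$ plus the polynomial of degree at most $k$ that takes the values $\hat v_l\varepsilon_s$ at the nodes.

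*Combination.* Let $f_0\equiv1/2$. For $m=1,\dots,S$, let $f_m(x)$ be the point of
$$[f_{m-1}(x)-2A\varepsilon_{m-1},\ f_{m-1}(x)+2A\varepsilon_{m-1}]$$
nearest to $p_{m,m}(x)$. The estimator $g^*$ is $f_S$ truncated to $[0,1]$. If some pass would bring the total number of calls above $B$, we stop before it and put $g^*\equiv1/2$ instead.

Finally, $G^*$ is the closure of the region under $g^*$ in the unit square. The procedure belongs to $\mathcal P_1(B,r)$, and $d(G,G^*)=\|g^*-g\|_1$.

**4.1. Theorem.** *In model (2.1), let every line send the single bit (3.1), and let the variables $U_i,V_i$ be known.*

*(i) For $\gamma>1$, the above estimator with $r=1$ and $B=N$ satisfies $R(G^*)\le Cn^{-\gamma/(\gamma+1)}$. Moreover, for every $\alpha\ge1$,*
$$\sup_{g\in\Sigma}\ \sup_{0<x\le1}E_g|g^*(x)-g(x)|^\alpha\le C_\alpha\,n^{-\alpha\gamma/(\gamma+1)}.$$

*(ii) Given $1<\gamma_-<\gamma_+<\infty$ and $L,h,\sigma$, there is a single estimator based on the same bits whose risk over $\Sigma(\gamma,L,h)$ is at most $Cn^{-\gamma/(\gamma+1)}$ for all $\gamma\in[\gamma_-,\gamma_+]$. Here $C$ depends only on $\gamma_\pm,L,h,\sigma$.*

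**4.2. Theorem.** *In model (2.1) with known $\gamma>1$, $L$, $h$ and $\sigma$, for all $N\ge2$, $1\le B\le N$ and $r\ge1$,*
$$c\,\psi(n,B,r)\le\inf_{\mathcal P(B,r)}R(\hat G)\le\inf_{\mathcal P_1(B,r)}R(\hat G)\le R(G^*)\le C\,\psi(n,B,r).$$
*The constants do not depend on $n$, $B$ or $r$.*

**4.3. Corollary.** *Let $B=B_n\in[1,N]$ and $r=r_n$. In either class, the rate $n^{-\gamma/(\gamma+1)}$ is attainable if and only if $\liminf B_n\,n^{-\beta(r_n)}>0$, where*
$$\beta(r)=\frac1{\gamma+1}+\frac{\gamma-1}{2\gamma(\gamma+1)\left((1+1/\gamma)^r-1\right)} .$$
*In particular, for $B_n\asymp n^{1/(\gamma+1)}$ it is attainable if and only if $r_n\ge\log\log n/\log(1+1/\gamma)-O(1)$.*

We have $\beta(1)=1/2$ for every $\gamma$, so the number of bits in Theorem 4.1 is of the smallest possible order for one pass. For $\gamma=2$, the budgets for one, two and three passes are of order $n^{1/2}$, $n^{2/5}$ and $n^{7/19}$.

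**4.4. Remark.** Almost surely $\theta_i^*$ determines both $\hat J_i$ and $U_i$. Averaging $g^*$ over the dither therefore gives an estimator that depends on $\theta_1^*,\dots,\theta_N^*$ alone. By Jensen's inequality it has the minimax rate. This contradicts the claim in Section 3 of KT that these statistics allow no rate better than $n^{-3\gamma/(4\gamma+2)}$. That claim rests on lower bounds for regression with regular errors, whereas the limiting error density in Lemma 3.2 of KT has jumps. Such densities are known to permit faster rates (Ibragimov and Khasminskii (1981)). Theorem 4.2 of KT is not affected.

## 5. Proofs

We begin with the upper bounds. In Lemmas 5.1 and 5.2 the procedure is run without the stopping rule.

**5.1. Lemma.** *If $S_0$ is a sufficiently large constant and $S\ge1$, then:*

*(i) the condition on $\eta_N$ in Lemma 3.2 holds, and disjoint sets $\mathcal L_{m,s}$ exist;*

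*(ii) each window of level $s$ contains at least $\nu_{m,s}\lambda_s$ lines of $\mathcal L_{m,s}$;*

*(iii) the number of calls exceeds $B$ with probability at most $e^{-B/2}$.*

**Proof.** In this proof the constants do not depend on $S_0$. For real $m$ let $\mathcal B_r(m)=2^{m+b_m}$. In particular $\mathcal B_1(m)=2^m\lambda_m$. The inequality $\mathcal B_r(m)\le B$ is equivalent to
$$2^{-\gamma m}\ge\max\{B^{-\gamma},B^{-\gamma(1-a^r)}N^{-a^r}\},$$
and $\mathcal B_1(m)\le N$ is equivalent to $2^{-\gamma m}\ge n^{-a}$. Both hold at $m=S+S_0$. Since $b_m$ is nondecreasing in $m$,
$$\mathcal B_r(m)\le2^{m-S-S_0}B,\qquad\mathcal B_1(m)\le2^{m-S-S_0}N,\qquad m\le S. \tag{5.1}$$
Also $S+S_0\le\log_2N$. A large $S_0$ thus forces $N$ to be large, which gives the condition on $\eta_N$.

By (4.1) we have $r-t\le m-s_t$, so $u_{m,s}\le(S-m+1)^2+(m-s)^2$. Furthermore,
$$1/M_{m,s}\le Cu_{m,s}2^s\lambda_s/N. \tag{5.2}$$
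Hence, by (5.1),
$$\sum_{m,s}\frac1{M_{m,s}}\le\frac CN\sum_{m\le S}(S-m+1)^2\mathcal B_1(m)\le C2^{-S_0}.$$
The classes $\mathcal C_l$ with $2^l\le2D_0(L+1)$ have density at least $c$, so (K) applies to them for large $S_0$.

Any other class in use serves only levels $s<s_*$. It has $l\le C\log N$, and so its density is at least $c(\log N)^{-2}$. The sum of (5.2) over all pairs with $s<s_*$ is at most $C(\log N)^3N^{1/\gamma-1}$. Since $\gamma>1$ and $N$ is large, (K) applies again. This proves (i).

A window contains at least $\lfloor\kappa N2^{-s}/M_{m,s}\rfloor\ge\lfloor2\nu_{m,s}\lambda_s\rfloor$ lines of $\mathcal L_{m,s}$, which gives (ii).

For (iii), note that the shift of a line allocated to pass $t$ is independent of all lines allocated to earlier passes. Given those lines, the calls of pass $t$ are therefore independent and have non-random probabilities. In chain $m$ these probabilities are at most $C/\lambda_{s_{t-1}}$. Also $\operatorname{card}\mathcal L_{m,s}\le2N/M_{m,s}$. Put $j=r-t$. By (5.2), the expected number of calls of chain $m$ in pass $t$ is at most
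$$\frac C{\lambda_{s_{t-1}}}\sum_{s\le s_t}\big[(S-m+1)^2+j+(s_t-s)^2\big]2^s\lambda_s
\le C\big[(S-m+1)^2+j\big]\,2^{s_t+\gamma(s_t-s_{t-1})}.$$
Since $\gamma/a=\gamma+1$, formula (4.1) gives
$$s_t+\gamma(s_t-s_{t-1})\le m+b_m-j+2\gamma .$$
Sum over $j$ and $m$ and use (5.1). The total number $\mathcal N$ of calls satisfies $E_g\mathcal N\le C2^{-S_0}B\le B/4$. Conditioning pass by pass gives $E_ge^{\mathcal N}\le\exp((e-1)B/4)$, and (iii) follows from Markov's inequality. ∎

Fix $g\in\Sigma$ and a chain $m$. Call a block of level $s\ge1$ *good* if its parent is good and $|p_{m,s}-g|\le A\varepsilon_s$ on the block. The block of level 0 satisfies this inequality and is declared good.

**5.2. Lemma.** *Condition on the variables of all lines in $\mathcal L_{m,s'}$, $s'<s$. The blocks of level $s$ with good parents then fail to be good independently, each with probability at most $C\exp(-u_{m,s})$.*

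**Proof.** The conditioning fixes $p_{m,s'}$ for $s'<s$ and does not affect the lines of $\mathcal L_{m,s}$. Different blocks use different lines, which gives the independence.

Let $I$ have a good parent, and write $p=p_{m,s-1}$ and $\varepsilon=\varepsilon_s$. On $I$ we have $|g-p|\le H\varepsilon$, so every trial curve $q$ in (4.3) satisfies $|g-q|\le3H\varepsilon$.

We first check that no term of (4.3) is lost for want of a call. Suppose level $s$ is treated in pass $t$ and $s'=s_{t-1}>s_*$. Then $|q-p_{m,s'}|\le(3H+A)\varepsilon_{s'}$ on $I$. As $A+1\le H$, a line in $I$ that is $\varepsilon$-close to $q$ is $4H\varepsilon_{s'}$-close to $p_{m,s'}$, and so it has been called.

Let $\bar g$ be the Taylor polynomial of $g$ of degree $k$ at the left end of $I$. Then $|g-\bar g|\le\varepsilon$ and $|\bar g-p|\le(H+1)\varepsilon$ on $I$. Markov's inequality for polynomials gives $|(\bar g-p)'|\le2k^2(H+1)\varepsilon2^s$ on $I$. Put $c_l=(\bar g-p)(z_l)$. By the choice of $\kappa$,
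$$|g-p-c_l|\le2\varepsilon\quad\text{on }W_l .$$
Thus Lemma 3.2 applies to every test (4.3) with $|v\varepsilon-c_l|\ge4\varepsilon$. Since $\min(1,2N\varepsilon)\ge1/\lambda_s$, Lemma 5.1(ii) shows that the expected number of terms is at least $\nu_{m,s}$. So, outside an event of probability at most $(k+1)(4H+1)e^{-u_{m,s}}$, all these statistics have the sign of $c_l-v\varepsilon$.

The integer $\lfloor c_l/\varepsilon\rfloor-4$ lies in $[-2H,2H]$. Outside the exceptional event we therefore have $|\hat v_l\varepsilon-c_l|\le5\varepsilon$ for all $l$. These differences are the values of the polynomial $p_{m,s}-\bar g$ at the nodes. Hence $|p_{m,s}-g|\le(5\Lambda+1)\varepsilon=A\varepsilon$ on $I$. ∎

**Proof of the upper bound in Theorem 4.2.** If $S\le0$, then $\psi\ge c$ and there is nothing to prove. Let $S\ge1$, and ignore the stopping rule for the moment.

Suppose that, for each $m'\le m$, the point $x$ lies in a good block of the last level of chain $m'$. Induction gives $f_m(x)=p_{m,m}(x)$, with the convention $p_{0,0}\equiv1/2$. Moreover,
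$$|f_S(x)-f_m(x)|\le2A\sum_{m'\ge m}\varepsilon_{m'}\le4A\varepsilon_m .$$
So $|g^*(x)-g(x)|\le5A\varepsilon_m$.

Let $F_{m,s}$ be the union of the blocks of level $s$ in chain $m$ that are not good but have good parents. By considering the first chain that fails at $x$, we obtain
$$|g^*(x)-g(x)|^\alpha\le(5A)^\alpha\Big[\varepsilon_S^\alpha+\sum_{m=1}^S\varepsilon_{m-1}^\alpha\sum_{s=1}^mI(x\in F_{m,s})\Big]. \tag{5.3}$$
Different levels $s$ give different pairs $(r-t,s_t-s)$ of nonnegative integers. Therefore
$$\sum_se^{-u_{m,s}}\le3e^{-(S-m+1)^2}. \tag{5.4}$$
By Lemma 5.2, the expectation of (5.3) is at most
$$(5A\varepsilon_S)^\alpha\Big[1+C\sum_{j\ge1}2^{\alpha\gamma j}e^{-j^2}\Big]\le C_\alpha\psi^\alpha .$$
The stopping rule adds at most $e^{-B/2}\le C_\alpha B^{-\alpha\gamma}\le C_\alpha\psi^\alpha$. Thus
$$E_g|g^*(x)-g(x)|^\alpha\le C_\alpha\psi^\alpha,\qquad 0<x\le1. \tag{5.5}$$
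Take $\alpha=1$ and integrate over $x$. ∎

**Proof of Theorem 4.1.** Part (i) is (5.5) with $r=1$ and $B=N$. For (ii) we may assume that $n$ is large. We first show that, for $r=1$ and $B=N$,
$$P_g\big(\|g^*-g\|_1>C_1n^{-a}\big)\le Cn^{-2} \tag{5.6}$$
with a suitable constant $C_1$. In this case the stopping rule never acts, $S\asymp\log n$, and $u_{m,s}\ge(S-s)^2/2$. Put $\vartheta=1/(6\gamma+2)$.

By Lemma 5.2, all the sets $F_{m,s}$ with $s\le(1-\vartheta)S$ are empty, except with probability at most $CS2^Se^{-\vartheta^2S^2/2}$. For each pair with $s>(1-\vartheta)S$, Lemma 5.2 and Hoeffding's inequality give
$$\operatorname{mes}F_{m,s}\le Ce^{-u_{m,s}}+2^{-s/3},$$
except with probability at most $\exp(-2\cdot2^{s/3})$. The exceptional probabilities add up to $O(n^{-2})$.

Now integrate (5.3) with $\alpha=1$. By (5.4) the terms $e^{-u_{m,s}}$ contribute at most $C\varepsilon_S$. The terms $2^{-s/3}$ contribute at most
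$$C\varepsilon_SS^22^{\gamma\vartheta S-(1-\vartheta)S/3}=C\varepsilon_SS^22^{-S/6}\le C\varepsilon_S .$$
This proves (5.6).

Let $g\in\Sigma(\gamma,L,h)$ with $\gamma\in[\gamma_-,\gamma_+]$. Its Taylor polynomial at 0 is bounded by $1+L$ on $[0,1]$, so its derivatives up to order $k$ are bounded in terms of $L$ and $\gamma_+$. Hence there is $L'=L'(L,\gamma_+)$ such that $g\in\Sigma(\gamma',L',h)$ for all $\gamma'\in[\gamma_-,\gamma]$.

For each grid point $\gamma_j=\gamma_-+j/\log n\le\gamma_+$, $j\ge0$, let $g_j^*$ be the estimator for $\Sigma(\gamma_j,L',h)$, and put $\psi_j=n^{-\gamma_j/(\gamma_j+1)}$. All these estimators use the same bits, and (5.6) holds for them with common constants. Let $\hat\jmath$ be the largest $j$ such that
$$\|g_j^*-g_{j'}^*\|_1\le2C_1\psi_{j'}\quad\text{for all }j'\le j .$$
Let $j_0$ be the largest index with $\gamma_{j_0}\le\gamma$. With probability $1-O(n^{-2}\log n)$ we have $\|g_j^*-g\|_1\le C_1\psi_j$ for all $j\le j_0$. On this event $\hat\jmath\ge j_0$, and
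$$\|g_{\hat\jmath}^*-g\|_1\le3C_1\psi_{j_0}\le3eC_1n^{-\gamma/(\gamma+1)} .$$
The loss never exceeds 1, so (ii) follows. ∎

We turn to the lower bound. Let $\hat g(x)$ be the measure of the vertical section of $\hat G$ at $x$. Then $d(G,\hat G)\ge\|\hat g-g\|_1$. It suffices to bound $E|\hat g(x)-g(x)|$ from below, where $g\in\Sigma$ is random and $x$ is uniform on $(0,1]$, independent of everything else.

Our priors are sums of *layers*. Let $\delta\le1$ and $w\le1/16$ be powers of two. Choose a smooth function $\phi_w:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals 1 on $[w/2,1-w/2]$, and satisfies $|\phi_w^{(j)}|\le Cw^{-j}$ for $j\le k+1$. The layer with parameters $(\delta,w)$ is the random function
$$x\mapsto\Delta\sum_I\omega_I\,\phi_w\Big(\frac{x-u_I}\delta\Big),\qquad\Delta=c_0w^{\gamma+1}\delta^\gamma .$$
The sum is over the dyadic blocks $I=(u_I,u_I+\delta]$, and the $\omega_I$ are independent and uniform on $[0,1]$. We call the summands *bumps*, and we call $(u_I+w\delta/2,\ u_I+\delta-w\delta/2]$ the *plateau* of $I$.

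The bounds on the derivatives of orders $k$ and $k+1$ show that a layer has Hölder constant at most $C\Delta(w\delta)^{-\gamma}=Cc_0w$. We can therefore fix $c_0=c_0(\gamma,L,h)<1/2-h$ so that $1/2$ plus any sum of layers with $\sum w\le1/8$ belongs to $\Sigma$.

**5.3. Lemma.** *Every procedure in $\mathcal P(B,r)$ has risk at least $cB^{-\gamma}$.*

**Proof.** Let $g$ be $1/2$ plus one layer with $w=1/16$ and $1/(32B)<\delta\le1/(16B)$. Let $I$ be the block containing $x$. With probability at least $1-B\delta-w\ge7/8$, no line in $I$ speaks and $x$ lies in the plateau of $I$.

On this event $g(x)=1/2+\Delta\omega_I$, while $\hat g(x)$ equals the value obtained when the lines in $I$ are forced to keep silent. That value is independent of $\omega_I$, so it is within $\Delta/8$ of $1/2+\Delta\omega_I$ with probability at most $1/4$. Hence $E|\hat g(x)-g(x)|\ge5\Delta/64$. ∎

**5.4. Lemma.** *Every procedure in $\mathcal P(B,r)$ has risk at least $cB^{-\gamma(1-a^r)}N^{-a^r}$.*

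**Proof.** Put $b=a^r(\log_2B-s_*)$. The asserted bound equals $cB^{-\gamma}2^{\gamma b}$. By Lemma 5.3 we may assume that $b\ge12\gamma^2$.

*Step 1: the prior.* For $t=0,\dots,r$, write $j=r-t$ and put
$$w_t=2^{-j-4},\qquad\delta_t=2^{-v_t},\qquad v_t=\lceil\log_2B-ba^{-j}\rceil+2j+\lceil4\gamma\rceil+12 .$$
Let $g$ be $1/2$ plus independent layers with parameters $(\delta_t,w_t)$, and denote their heights by $\Delta_t$. For $t\ge1$ set $\rho_t=2\Delta_t/\Delta_{t-1}$ and $K_t=B\delta_t/w_t$. From the definitions,
$$v_t-v_{t-1}\ge\frac{ba^{-j}}\gamma-3,\qquad\rho_t\le2^{4\gamma+2-ba^{-j}},\qquad B\delta_t\le2^{ba^{-j}-2j-4\gamma-12}.$$
Also $ba^{-j}\ge12\gamma^2+12\gamma j$. It follows that $v_t-v_{t-1}\ge j+6$, $\rho_t\le w_t/4$ and $B\delta_t\rho_t\le w_t^2/4$. Hence
$$\delta_t\le w_{t-1}\delta_{t-1}/2,\qquad(2K_t+2)\rho_t\le w_t . \tag{5.7}$$
In particular, the plateau of a block of layer $t-1$ is a union of blocks of layer $t$. Since $\Delta_t\le\Delta_{t-1}/2$ and $v_0\ge s_*$, we have
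$$\sum_{t'\ge t}\Delta_{t'}\le2\Delta_t,\qquad2\Delta_0<1/N . \tag{5.8}$$
Finally, $\Delta_r\ge cB^{-\gamma}2^{\gamma b}$.

*Step 2: comparison runs.* Let $I_t$ be the block of layer $t$ that contains $x$. Obtain $g_t$ from $g$ by deleting all bumps of layers $t,\dots,r$ that lie in $I_t$. Then $g_0\le g_1\le\dots\le g_r\le g$. Run the procedure on all these edges with the same errors $\xi_{ij}$ and the same side information. Define the following events.

- $\mathcal E_t$: the actions in the first $t$ passes are the same under $g$ and $g_t$.
- $\mathcal F_t$: under $g$, at most $K_t$ lines in $I_t$ ever speak.
- $\mathcal H_t$: the point $x$ lies in the plateau of $I_t$.

The event $\mathcal E_0$ is certain, and $P(\mathcal H_t^c)=w_t$. The expected number of lines in $I_t$ that speak under $g$ is at most $B\delta_t$, so $P(\mathcal F_t^c)\le w_t$. We claim that
$$P(\mathcal E_{t-1}\cap\mathcal F_t\cap\mathcal H_{t-1}\cap\mathcal E_t^c)\le w_t,\qquad1\le t\le r. \tag{5.9}$$

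*Step 3: proof of (5.9).* Condition on $x$, the errors, the side information, and the coefficients of all bumps retained in $g_{t-1}$. Assume that $\mathcal H_{t-1}$ holds. The run under $g_{t-1}$ is now fixed, while $\omega=\omega_{I_{t-1}}$ is still uniform on $[0,1]$.

Write $J_i^0=J_i(g_{t-1})$. By (5.8),
$$J_i^0\le J_i(g_t)\le J_i(g)\le J_i^0+1 .$$
So under $g_t$ each line has the same observations as under $g_{t-1}$ or as under $g$. Induction over the passes shows that, on $\mathcal E_{t-1}$, all three runs agree in the first $t-1$ passes.

Let $\mathcal Q^-$ be the set of lines in $I_t$ that would speak in pass $t$ with index $J_i^0$, after the first $t-1$ passes of the fixed run. Define $\mathcal Q^+$ in the same way with index $J_i^0+1$. Both sets are fixed by the conditioning, as are the numbers $\tau_i$ given by
$$N\big(g_{t-1}(x_i)+\Delta_{t-1}\tau_i\big)+U_i=J_i^0+1 .$$
On $I_t$ we have $g_t=g_{t-1}+\Delta_{t-1}\omega$ and $0\le g-g_t\le\Delta_{t-1}\rho_t$. Outside $I_t$ we have $g=g_t$. If $\mathcal E_{t-1}$ holds and $\mathcal E_t$ fails, some line of $\mathcal Q^+\cup\mathcal Q^-$ has different indices under $g_t$ and $g$. Thus
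$$\omega<\tau_i\le\omega+\rho_t\quad\text{for some }i\in\mathcal Q^+\cup\mathcal Q^- . \tag{5.10}$$

On $\mathcal E_{t-1}$, the lines of $\mathcal Q^+$ with $\tau_i\le\omega$ do speak under $g$, and so do the lines of $\mathcal Q^-$ with $\tau_i>\omega+\rho_t$. Hence, on $\mathcal E_{t-1}\cap\mathcal F_t$, the variable $\omega$ belongs to the fixed set
$$\Omega=\Big\{y\in[0,1]:\ \operatorname{card}\{i\in\mathcal Q^+:\tau_i\le y\}\le K_t,\ \ \operatorname{card}\{i\in\mathcal Q^-:\tau_i>y+\rho_t\}\le K_t\Big\}.$$
If $\Omega$ is empty, there is nothing to prove. Otherwise it is an interval, with ends $y_-\le y_+$ say. At most $K_t$ lines of $\mathcal Q^+$ have $\tau_i<y_+$, and at most $K_t$ lines of $\mathcal Q^-$ have $\tau_i>y_-+\rho_t$.

If $y_-+\rho_t<\omega<y_+-\rho_t$, the number $\tau_i$ in (5.10) lies in $(y_-+\rho_t,y_+)$, so it is one of at most $2K_t$ fixed numbers. The set of $\omega\in\Omega$ satisfying (5.10) therefore has measure at most $2\rho_t+2K_t\rho_t$. Now (5.7) gives (5.9).

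*Step 4: conclusion.* Summing over $t$, we obtain
$$P(\mathcal E_r^c\cup\mathcal H_r^c)\le3\sum_{t=0}^rw_t\le3/8 .$$
On $\mathcal E_r\cap\mathcal H_r$ we have $g(x)=g_r(x)+\Delta_r\omega_{I_r}$, and $\hat g(x)$ equals its value in the run under $g_r$. That value and $g_r(x)$ are jointly independent of $\omega_{I_r}$. Consequently,
$$P\big(|\hat g(x)-g(x)|>\Delta_r/8\big)\ge1-3/8-1/4=3/8 ,$$
and the risk is at least $3\Delta_r/64$. ∎

**Proof of the lower bound in Theorem 4.2.** Lemmas 5.3 and 5.4 give the second and third terms of (2.2). Every estimator can also be realized in $\mathcal P(N,1)$, by letting each line send all its observations. Lemma 5.4 with $B=N$ and $r=1$ then gives the bound $cN^{-2a}=cn^{-a}$. ∎

**Proof of Corollary 4.3.** The exponent $\gamma(1-a^r)$ lies in $[a,\gamma]$. Hence the third term of (2.2) is $O(n^{-a})$ exactly when $B$ is at least a constant multiple of $n$ to the power
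$$\frac{2a-a^r}{2\gamma(1-a^r)}=\beta(r).$$
Since $\beta(r)>1/(\gamma+1)$, the second term is then $O(n^{-a})$ as well. Finally, $n^{\beta(r)}=O(n^{1/(\gamma+1)})$ if and only if $a^r\log n=O(1)$. ∎
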